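# Convergence of the Second-Order Minimum Energy Filter on $\mathrm{SE}_3$ under Weak Priors and for Motion about a Fixed Axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiments, the second-order minimum energy filter for camera motion recovers from wrong initializations and follows motions on which an extended Kalman filter (EKF) diverges. Its Riccati equation contains an indefinite Hessian, so the usual stability theory does not apply far from the true state. We prove two nonlocal results for this filter with decay rate zero.

The first covers kinematic models of any order and nonlinear, locally identifying observations, with bounded true velocity and small noise. Let the initial pose lie in a sublevel region of the observation cost that satisfies a compactness condition and a condition on its critical points. For almost every such initialization, the error decays exponentially to a noise floor once the initial gain or the data weight is scaled up sufficiently. For observations of the full pose matrix, the region is all of $\mathrm{SE}_3$.

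The second concerns exact pose observations of a motion about a fixed axis, with second-order kinematics and isotropic weights of any size. The filter converges from every initial angle and velocity when the true angular velocity is constant. It removes a velocity error $\omega$ in time of order $|\omega|^{1/3}$, whereas the EKF needs at least order $\omega^2$. Its angular velocity error stays bounded under every bounded acceleration, whereas that of the EKF diverges under a large constant one. Here solutions are continued through isolated poles of the gain, which occur only for a null set of initial values.

**Keywords:** Minimum Energy Filter · Lie Group · Nonlocal Convergence · Higher-Order Kinematics · Extended Kalman Filter · Acquisition Time

## 1 Introduction

### 1.1 Overview and Motivation

Berger, Lenzen, Becker, Neufeld and Schnörr [1] estimate camera motion with a second-order minimum energy filter whose state consists of a rigid motion and several of its derivatives. They report that the filter converges from wrong initial values and outperforms an EKF. They suggest that the second derivatives of the observation function are responsible. Their evidence is experimental.

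These second derivatives are also the obstacle to a proof. Away from the true pose they make the Riccati equation indefinite, so the gain has no a priori bound. Moreover, the velocities are not measured, so the observation cost need not decrease along solutions.

We give conditions under which both experimental findings are theorems. For motion about a fixed axis we also identify the mechanism. While the estimate is out of lock, the Hessian averages to nearly zero. The gain therefore grows until the motion is captured. The gain of the EKF does not react to the loss of lock.

### 1.2 Related Work

Minimum energy filtering is due to Mortensen [2]. Second-order versions were derived for the circle [3], for rotations [4] and for general Lie groups [5].

For the exact estimator on $\mathbb R^n$, Krener [6] proved convergence under uniform observability and global Lipschitz assumptions. Breiten and Schröder [7] proved local well-posedness for quadratic dynamics. These results do not cover truncations. The recent study [8] of truncations of arbitrary order leaves their well-posedness open (Remark 3.5 there). Van Goor and Mahony [9] obtain an exact filter by a linear embedding, for systems whose velocity is measured.

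The invariant EKF is locally stable [10]. High-gain EKFs converge globally for Lipschitz systems in an observability normal form [11]. Almost global or global convergence is known for specially designed attitude observers [12], pose observers [13] and frequency estimators [14]. We know of no nonlocal convergence theorem for the filter of [1] with unknown velocities.

We borrow several tools. The Lyapunov function $\langle P^{-1}e,e\rangle$ is standard for Kalman filters, and Lemma 3 uses the high-gain scaling of [11]. The null-set arguments follow the method of Aizenman [15]. The variable $z$ in Section 4 is the natural parameter of a von Mises density. The quadratic bound for the EKF is the classical pull-in estimate for phase-locked loops [16].

### 1.3 Contribution and Organization

Our contributions are

- a convergence theorem on $\mathrm{SE}_3$ for every kinematic order and for nonlinear observations, under assumptions (A1)–(A3) and a sufficiently weak prior (Theorem 1);
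- a global analysis of second-order kinematics about a fixed axis with exact pose observations, including the exact order of the acquisition time (Theorem 2);
- a proof that, in the latter setting, the second-derivative term alone separates bounded tracking from divergence (Theorem 2 and Proposition 1).

Section 2 recalls the filter. Sections 3 and 4 contain the results. The lemmas are proved in the appendix.

### 1.4 Notation

As in [1], $\mathrm{SE}_3$ carries the left-invariant metric induced by the Frobenius product. With this metric it is the Riemannian product $\mathrm{SO}_3\times\mathbb R^3$. Tangent vectors are identified with $\mathbb R^6$ by left translation.

We write $\nabla$ for the Levi-Civita connection, $D_t$ for the covariant derivative along the estimate, and $\operatorname{tr}_R$ for the trace over the three rotational directions. Inequalities between symmetric operators refer to their quadratic forms. The letter $c$ denotes positive constants that may change from line to line.

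## 2 Minimum Energy Filtering Approach

### 2.1 State Model and Observations

For a kinematic order $m\ge1$, the state is $G=(E,v)\in \mathrm{SE}_3\times\mathbb R^{6(m-1)}$ with $v=(v_1,\dots,v_{m-1})$. Put $Cv=v_1$, $Jv=(v_2,\dots,v_{m-1},0)$ and $f(G)=(Cv,Jv)$. For $m=1$, all terms containing $v$ are omitted. The true state $G_*=(E_*,v_*)$ and the data satisfy

$$\dot G_*=f(G_*)+\delta,\qquad y=h(E_*,t)+\epsilon .\tag{1}$$

The noises $\delta,\epsilon$ are continuous, and $h$ is smooth on an open subset of $\mathrm{SE}_3\times[0,\infty)$.

Two choices of $h$ appear in [1]. *Optical flow observations* are the perspective projections of scene points $E^{-1}g_k(t)$. *Pose observations*, used there for the comparison with the EKF, are the four columns of $E$.

### 2.2 Filter Equations

Fix positive definite weights $Q$ and $S$. Put $B=S^{-1}$, $A=\nabla f$ and $\ell=\frac12|y-h(E,t)|_Q^2$. With data weight $qQ$, initial gain $\kappa P_0$ and decay rate zero, the filter is

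$$\dot G=f-qP\operatorname{grad}\ell,\qquad D_tP=B+AP+PA^\top-qP(\operatorname{Hess}\ell)P .\tag{2}$$

This is the coordinate-free form of [1, Theorems 1 and 2]. The connection term has the sign derived in the appendix of [1] and used in its Corollary 1.

By the EKF we mean (2) with $\operatorname{Hess}\ell$ replaced by $dh^\top Q\,dh$.

With $K=(qP)^{-1}$ and $\vartheta=1/(q\kappa)$, equation (2) becomes

$$\dot G=f-w,\qquad D_tK=\operatorname{Hess}\ell-qKBK-KA-A^\top K,\tag{3}$$

where $w=K^{-1}\operatorname{grad}\ell$ and $K(0)=\vartheta P_0^{-1}$. Thus $\vartheta$ is the weight of the prior relative to the data. We write $w_E$ for the pose component of $w$.

## 3 Convergence for Kinematic Models of Arbitrary Order

### 3.1 Assumptions and Main Result

Fix $h$, $G_*(0)$ and a constant $C_0$. Let $\ell_0(E)=\frac12|h(E_*(0),0)-h(E,0)|_Q^2$. We assume the following.

**(A1)** For every $t$, the map $h(\cdot,t)$ is defined on the ball of radius $1/C_0$ about $E_*(t)$. Its covariant derivatives of orders one to three are bounded there by $C_0$, and $|dh(E_*(t),t)\xi|\ge|\xi|/C_0$ for all $\xi$.

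**(A2)** For every $t$, $|v_{*,1}|\le C_0$ and $|\delta|^2+q|\epsilon|^2\le C_0/\kappa$.

**(A3)** For some $\ell_*\le\infty$, let $\mathcal U$ be the component of $\{\ell_0<\ell_*\}$ that contains $E_*(0)$. The sets $\mathcal U\cap\{\ell_0\le l\}$ are compact for $l<\ell_*$. Any critical point of $\ell_0$ in $\mathcal U$ other than $E_*(0)$ has $\operatorname{tr}_R\operatorname{Hess}\ell_0<0$.

The cost need not be convex on $\mathcal U$. For optical flow, $\mathcal U$ can be any relatively compact sublevel component in the domain of $h(\cdot,0)$ whose only critical point is the true pose.

The initial transient is described by the *frozen filter*

$$\frac{dG}{d\tau}=-\hat K^{-1}\operatorname{grad}\ell_0,\qquad D_\tau\hat K=\operatorname{Hess}\ell_0,\tag{4}$$

started at $(G_0,P_0^{-1})$. We call $(G_0,P_0)$ *regular* if $E_0\in\mathcal U$ and this solution exists, with $\hat K>0$, for all $\tau\ge0$.

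**Theorem 1.** *Assume (A1)–(A3). Almost every pair $(G_0,P_0)$ with $E_0\in\mathcal U$ is regular. For every compact set of regular pairs there are $\Lambda,\gamma,c>0$ with the following property. If $q,\kappa\ge1$ and $q\kappa\ge\Lambda$, then the solution of (2) started at $(G_0,\kappa P_0)$ exists for all time, and for $t\ge1$*

$$\sqrt q\,\operatorname{dist}(E,E_*)^2+|v-v_*|^2\le \frac c\kappa e^{-\gamma t}+c\int_0^te^{-\gamma(t-t')}\bigl(|\delta|^2+q|\epsilon|^2\bigr)dt'.\tag{5}$$

*The constants are uniform over the motions and noises allowed by (A1) and (A2).*

**Remark 1.** For $q=1$, the weights $Q$ and $S$ are arbitrary and only the initial gain has to be large. For $\kappa=1$, any bounded model noise is allowed and the data weight has to be large.

**Corollary 1.** *For pose observations with $Q=\mathbb 1$, assumptions (A1) and (A3) hold with $\mathcal U=\mathrm{SE}_3$. The pair $(G_0,\mathbb 1)$ is regular whenever the initial rotation error is not a half-turn.*

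*Proof.* Let $\chi\in[0,\pi]$ be the angle of the rotation error. Then $\ell_0$ equals $2-2\cos\chi$ plus half the squared translation error. Its Hessian has the eigenvalues

$$\cos\chi\ \text{(along the axis)},\qquad \tfrac12(1+\cos\chi)\ \text{(twice)},\qquad 1\ \text{(translations)}.\tag{6}$$

The spurious critical points have $\chi=\pi$, where the rotational trace is $-1$. This gives (A3). Assumption (A1) holds because $h$ is an isometric embedding with bounded derivatives.

For $P_0=\mathbb 1$, rotation and translation decouple in (4). The rotation moves along the geodesic to the true one, and $\hat K$ stays diagonal in a parallel frame. By (6), only the axial entry $\hat K_1$ can decrease. The equations $\chi'=-\sin\chi/\hat K_1$ and $\hat K_1'=\cos\chi$ conserve $\hat K_1\sin\chi$. Hence $\hat K_1\ge\sin\chi(0)>0$ if $0<\chi(0)<\pi$. The case $\chi(0)=0$ is immediate. ∎

### 3.2 Proof of the Convergence Theorem

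Let $e=(\xi,\eta)$, where $\xi=-\exp_E^{-1}(E_*)$ is defined by the Riemannian exponential and $\eta=v-v_*$. Put $d=|\xi|$. Write $g$ and $H$ for the gradient and Hessian of $\ell$ with respect to $E$.

**Lemma 1.** *There are $a_0,d_0>0$ such that, whenever $d,|\epsilon|\le d_0$,*

$$a_0\le H\le c,\qquad |g|\le c(d+|\epsilon|),\qquad \langle H\xi,\xi\rangle-2\langle g,\xi\rangle\le-a_0d^2+c|\epsilon|^2,\tag{7}$$

$$D_te=Ae-w+\varrho,\qquad|\varrho|\le c\bigl(|\delta|+d|\eta_1|+d^2(|v_1|+|w_E|)\bigr).\tag{8}$$

**Lemma 2.** *Almost every pair with $E_0\in\mathcal U$ is regular. For each regular pair there is $c_1$ such that, for all large $\tau$ and with $e$ taken relative to $G_*(0)$,*

$$c_1^{-1}\operatorname{diag}(\tau\mathbb 1_6,\mathbb 1)\le\hat K\le c_1\operatorname{diag}(\tau\mathbb 1_6,\mathbb 1),\qquad\langle\hat Ke,e\rangle\le c_1 .$$

Information about different derivatives builds up on different time scales. To record this, put $k=\min(t,q^{-1/2})$ and $s=\min(t,1)$, and define

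$$\langle \mathcal De,e\rangle=k|\xi|^2+\sum_{i=1}^{m-1}\bigl(\vartheta+k^2s^{2i-1}\bigr)|\eta_i|^2.\tag{9}$$

**Lemma 3.** *Let $q,\kappa\ge1$ and $t_1>0$. Suppose that a solution of (3) satisfies $H\ge a_0$ and $k(|v_1|+|w_E|)\le C_0+1$ on $[t_1,T]$, and that $K(t_1)\ge\mathcal D(t_1)/(4c_1)$. Then $K\ge2\lambda\mathcal D$ on $[t_1,T]$, where $\lambda>0$ depends only on $c_1,a_0,C_0,B,m$.*

*Proof of Theorem 1.* The first assertion is part of Lemma 2. By compactness, it suffices to prove the second near one regular pair. Take $c_1$ and $\lambda$ from Lemmas 2 and 3.

We choose a constant $W_1$, then a large $\tau_1$, and finally a small bound on $\vartheta$ and a small neighborhood of the pair. Constants $c'$ may depend on $W_1$, while constants $c$ may not. Neither depends on $\tau_1,q,\kappa$.

*Step 1: the initial transient.* Substitute $t=\vartheta\tau$ and $K=\vartheta\hat K$ in (3). Since $q\vartheta^2\le\vartheta$ and $|\epsilon|^2\le C_0\vartheta$, the resulting vector field converges to (4), locally uniformly, as $\vartheta\to0$.

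Put $t_1=\vartheta\tau_1$ and $W=\langle Ke,e\rangle$. For small $\vartheta$ we have $t_1\le q^{-1/2}$ and $t_1^3\le\vartheta$. Lemma 2 and continuous dependence give, at time $t_1$,

$$K\ge\mathcal D/(4c_1),\qquad|K|\le2c_1t_1,\qquad W\le2c_1\vartheta .$$

*Step 2: the gain.* Consider an interval $[t_1,T]$ on which

$$K\ge\lambda\mathcal D,\qquad W\le W_1\vartheta.\tag{10}$$

Since $s\ge k\ge\vartheta\tau_1$, (7) and (9) give

$$|\eta|\le c',\qquad d+k|\eta_1|+k|w_E|\le c'\tau_1^{-1/2}.\tag{11}$$

For large $\tau_1$, Lemmas 1 and 3 therefore apply throughout the interval, and $K\ge2\lambda\mathcal D$.

Let $b_0$ be the least eigenvalue of $B$. Since $|A|\le c'$, the upper derivative of $|K|$ is at most $c'-qb_0|K|^2/2$. Hence $|K|\le c'k$ and $|Ke|^2\le c'kW$.

*Step 3: the error.* By (3) and (8),

$$\dot W=\langle H\xi,\xi\rangle-2\langle g,\xi\rangle-q\langle BKe,Ke\rangle+2\langle Ke,\varrho\rangle .$$

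For large $\tau_1$, the three contributions of $\varrho$ satisfy

$$\begin{aligned}
c|Ke||\delta|&\le\tfrac14qb_0|Ke|^2+c|\delta|^2/q,\\
c|Ke|\,d^2(|v_1|+|w_E|)&\le c'(\vartheta/k)^{1/2}d^2\le\tfrac12a_0d^2,\\
c|Ke|\,d|\eta_1|&\le\tfrac12a_0d^2+c|\eta_1|^2|Ke|^2 .
\end{aligned}$$

For $t\le\vartheta^{1/4}$, the last term is at most $c'W$. For $t\ge\vartheta^{1/4}$, the inequality $qk^2\ge s^2$ gives

$$|\eta_1|^2\le c'q\vartheta/s^3\le c'q\vartheta^{1/4},$$

so that term is at most $\frac14qb_0|Ke|^2$ for small $\vartheta$.

For $t\ge1$ we have $K\ge\lambda/q$, and hence $q|Ke|^2\ge\lambda W$. With $\gamma=\min(1,b_0\lambda/2)$ we obtain

$$\dot W\le\bigl(c'\,\mathbf 1_{t\le\vartheta^{1/4}}-\gamma\,\mathbf 1_{t\ge1}\bigr)W+c\bigl(|\delta|^2/q+|\epsilon|^2\bigr).$$

For small $\vartheta$, Gronwall's inequality yields

$$W(t)\le c\vartheta e^{-\gamma t}+c\int_0^te^{-\gamma(t-t')}\bigl(|\delta|^2/q+|\epsilon|^2\bigr)dt'.\tag{12}$$

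By (A2), the right side is at most $c\vartheta$, with $c$ independent of $W_1$. Take $W_1$ at least twice this constant and at least $4c_1$.

Both inequalities in (10) then improve by a factor of two, so they persist as long as the solution exists. On bounded time intervals they confine $(G,K)$, together with $|K|\le c'$, to a compact set on which $K>0$. The solution is therefore global. Finally, (10) and (12) give (5). ∎

## 4 Comparison with Extended Kalman Filters

### 4.1 Motion about a Fixed Axis

Take $m=2$, pose observations, $Q=\mathbb 1$ and $\epsilon=0$. Suppose that the true motion consists of a rotation about, and a shift along, a fixed axis through the origin. Let the initial estimate be of the same type, as the identity is. Let $S$ and $P(0)$ be block diagonal with scalar $3\times3$ blocks.

Conjugation by rotations about the axis is an isometric automorphism that fixes these data, so it fixes the solution. The estimate therefore stays of the same type, and $P$ splits into an axial and a transversal block.

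By (6), the transversal block solves a Riccati equation with nonnegative Hessian. It does not affect the estimate. The axial block consists of a linear Kalman–Bucy filter for the shift and a nonlinear filter for the angle.

Let $x$ be the angle error, $\nu$ the angular velocity error and $\delta$ the true angular acceleration. After absorbing $q$ into $P$, the angle filter is

$$\begin{aligned}
\dot x&=\nu-P_{11}\sin x,&\dot P_{11}&=a+2P_{12}-P_{11}^2\cos x,\\
\dot\nu&=-P_{12}\sin x-\delta,&\dot P_{12}&=P_{22}-P_{11}P_{12}\cos x,\\
&&\dot P_{22}&=b-P_{12}^2\cos x .
\end{aligned}\tag{13}$$

Here $a,b>0$ are the two rotational entries of $qS^{-1}$. The EKF differs only in that $\cos x$ is replaced by $1$.

Introduce

$$\rho=\frac1{P_{11}},\quad z=\rho e^{ix},\quad r=\frac{P_{12}}{P_{11}},\quad\sigma=\frac{\det P}{P_{11}},\quad u=\sigma-ar,\quad\beta=2r+a\rho .$$

Differentiation turns (13) into

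$$\dot z=1+(i\nu-\beta)z,\qquad\dot\nu=-\frac{r\operatorname{Im}z}{\rho^2}-\delta,\qquad\dot r=\rho u-r^2,\qquad\dot u=b-\beta u.\tag{14}$$

A zero of $z$ is a *pole* of the gain. By a *solution* we mean a continuous curve $(z,\nu,r,u)$ that satisfies (14) outside a set of isolated poles.

### 4.2 Tracking and Acquisition

**Theorem 2.** *Let $a,b>0$, and let $P(0)>0$ satisfy $0\le aP_{12}(0)<\det P(0)$, as every diagonal initial gain does. Let $\delta$ be continuous with $|\delta|\le\Delta$. For arbitrary $x(0)$ and $\nu(0)=\omega$, solutions exist for all $t\ge0$. Each has the following properties, with $c,\gamma>0$ depending only on $a,b,P(0)$.*

1. *$\limsup_{t\to\infty}|\nu(t)|\le c(1+\Delta)^{3/2}$.*
2. *If $\delta=0$, there is at most one pole. With $x$ taken in $(-\pi,\pi]$,*
$$|x(t)|+|\nu(t)|\le ce^{-\gamma(t-T)}\qquad\text{for }t\ge T:=c(1+|\omega|)^{1/3}.$$
3. *If $\delta=0$ and $|\omega|\ge c$, then $|\nu(t)|\ge|\omega|/2$ for $t\le|\omega|^{1/3}/c$.*

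*For each $\delta$, almost every admissible $(x(0),\nu(0),P(0))$ produces no pole.*

For comparison, the EKF behaves as follows.

**Proposition 1.** *For the EKF, a constant acceleration with $|\delta|>\sqrt b$ gives $|\nu|\to\infty$ from every initial value. If $\delta=0$, then $\nu(t)^2\ge\omega^2-c(1+t)$.*

*Proof.* The gain solves the Riccati equation of the double integrator. Hence $P$ and $\dot P$ are bounded and $P_{12}\to\sqrt b$, which gives the first claim. For $\delta=0$,

$$\frac d{dt}\Bigl(\tfrac12\nu^2-P_{12}\cos x\Bigr)=-\dot P_{12}\cos x-P_{11}P_{12}\sin^2x\ge-c.\qquad∎$$

**Remark 2.** For constant $\delta$, system (13) has an equilibrium with $P_{12}\sin x=-\delta$, $P_{12}^2\cos x=b$ and $P_{11}^2\cos x=a+2P_{12}$. There $|\nu|\sim(2|\delta|^3/b)^{1/2}$ as $|\delta|\to\infty$, which matches the exponent in part 1.

The proof of Theorem 2 rests on the function

$$F=\tfrac12\nu\rho^2-\operatorname{Im}z .$$

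If $\nu$ were constant and $\beta=0$, then $z$ would move on a circle. This circle would surround the origin, so that the angle error keeps slipping, exactly when $\nu F>0$. For the full system, (14) gives

$$\dot F=-\Bigl(\beta-\frac r2\Bigr)F-\Bigl(\frac\beta2+\frac r4\Bigr)\nu\rho^2-\frac\delta2\rho^2,\qquad\dot\nu=\frac{rF}{\rho^2}-\frac{r\nu}2-\delta.\tag{15}$$

Wherever $\nu>0$, $F>0$ and $r\nu\ge4\Delta$, the ratio $\varphi=F/\nu$ therefore satisfies

$$\dot\varphi\le-r\bigl(\tfrac12\varphi+\rho^2+\varphi^2/\rho^2\bigr).\tag{16}$$

We use the symmetry $(x,\nu,\delta)\mapsto(-x,-\nu,-\delta)$ freely. Four lemmas prepare the proof.

**Lemma 4.** *We have $0<u\le u(0)+bt$, and $r>0$ for $t>0$. Moreover,*

$$|P^{-1}|\le c,\qquad\rho\le c,\qquad\sigma+\beta^2+|\dot r|\le c(1+u).\tag{17}$$

*A solution can be continued as long as $\nu$ stays bounded. The initial values that lead to a pole form a null set.*

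**Lemma 5.** *Let $V\ge1$, and let $I$ be an interval of length $L$.*

*(a) If $\int_Ir\le1$ and $L\ge c$, then the integral of $\rho$ over the middle third of $I$ is at most $c/L^2$.*

*(b) If $|\nu|\le2V$ on $I$, then $L\le cV^{1/3}(1+\int_Ir)$.*

*(c) If $|\nu|\le2V$ on $[t_0,t]$, then*
$$u(t)\le c\,u(t_0)e^{-(t-t_0)/(cV^{1/3})}+cV^{1/3}.$$
*If also $t-t_0\ge cV^{1/3}$ or $r(t_0)\ge V^{-1/3}$, then $r(t)\ge V^{-1/3}/c$.*

*(d) If $|\nu|\le2V$ and $\beta\le V$ on $I$, then $\int_Ir\rho^2\ge(\int_Ir-1)/(cV^2)$.*

By (c), there is a constant $c_2$ such that $u\le c_2V^{1/3}$ as long as $|\nu|\le2V$ has held since time zero. The same bound holds for all large $t$ if $\limsup|\nu|<2V$. Put $V_0=c_3(1+\Delta)^{3/2}$, with $c_3$ sufficiently large.

**Lemma 6 (Capture).** *Let $V\ge V_0$. Suppose that $V/2\le\nu\le2V$, $u\le c_2V^{1/3}$ and $r\nu\ge4\Delta$ on an interval $I$. Then $F>0$ at most on an initial part of $I$ of length $cV^{1/3}$. On this part, any two values of $\nu$ differ by at most $V/10$. On the rest of $I$, $\dot\nu\le-r\nu/4$.*

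**Lemma 7 (No slip after capture).** *Let $\delta=0$. If $\nu F\le0$ and $(\nu,F)\ne(0,0)$ at a time $t_c$, then $z(t)\notin(-\infty,0]$ for all $t>t_c$.*

*Proof of Theorem 2.*

*Existence.* Fix a small $t_0>0$. Choose $V\ge V_0$ such that $|\nu|\le V$ on $[0,t_0]$ and $r(t_0)\ge V^{-1/3}$. If $\Delta=0$, take instead $t_0=0$ and $V=\max(|\omega|,V_0)$.

As long as $|\nu|\le2V$, Lemma 5(c) shows that Lemma 6 applies wherever $t\ge t_0$ and $|\nu|\ge V/2$. Hence $|\nu|$ cannot climb from $V$ to $2V$. By Lemma 4, the solution is global. That lemma also gives the last assertion of the theorem.

*Part 1.* Suppose that $V':=\limsup|\nu|\ge V_0$. For large times, Lemma 6 applies with $V'$ in place of $V$. Together with Lemma 5(b), it forces $|\nu|$ to return to $[0,V'/2]$. Afterwards $|\nu|$ never exceeds $V'/2+V'/10$. This contradicts the definition of $V'$.

*Part 2.* Take $\Delta=0$, assume $\omega\ge0$, and put $V=\max(\omega,V_0)$. We first find $t_c\le cV^{1/3}$ such that there is no pole before $t_c$ and $z\notin(-\infty,0]$ after $t_c$.

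- If $(\nu,F)=(0,0)$ initially, then $\nu\equiv0$ and $z$ is real, also across a pole (see the proof of Lemma 4). Since $\dot z\ge1$ while $z\le0$, the claim follows.
- If otherwise $\nu F\le0$ initially, Lemma 7 applies with $t_c=0$.
- If $\omega\ge V_0$ and $F(0)>0$, Lemma 6 shows that $F$ vanishes by time $cV^{1/3}$. Then Lemma 7 applies.
- If $0<\omega<V_0$ and $F(0)>0$, then $\nu$ stays positive while $F>0$, by (15). By (16), $(1/\varphi)^{\cdot}\ge r/c$. Hence $\varphi\le c$ once $\int r=1$, and from then on $\int r\rho^2\le c$ while $F>0$. By Lemma 5(b,d), $F$ vanishes in bounded time. Then Lemma 7 applies.

If $\nu(t_c)>1$, then (15) gives $F\le0$ and $\dot\nu\le-r\nu/2$ while $\nu>0$. By Lemma 5(b), $\nu$ falls from a level $V'\ge1$ to $e^{-1/2}V'$ in time at most $cV'^{1/3}$. Summing the geometric series gives a time $t_d>t_c$ with $t_d\le cV^{1/3}$ and $|\nu(t_d)|\le2$.

After $t_c$, the angle $x$ stays in $(-\pi,\pi)$. Consider

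$$W=(x,\nu)P^{-1}(x,\nu)^\top=\rho x^2+(\nu-rx)^2/\sigma .$$

On this range, $x^2\cos x-2x\sin x\le-x^2$, because $|\tan(x/2)|\ge|x|/2$. Therefore

$$\dot W\le-x^2-b(\nu-rx)^2/\sigma^2.\tag{18}$$

By (17), $W(t_d)\le c$. It follows that $|\nu|\le c(1+u)^{1/2}$ for $t\ge t_d$.

Suppose that $u=U$ at some time after $t_d$, with $U$ above a large constant. During the next $\sqrt U$ units of time, $u\le2U$ and $|\nu|\le c\sqrt U$. Lemma 5(b) gives $\int r\ge1$ over this period. At its end,

$$u\le e^{-2}U+b\sqrt U\le U/2 .$$

Since $u(t_d)\le cV^{1/3}$, we conclude that $u\le c$ for all $t\ge cV^{1/3}$.

From then on, $\sigma$ and $\beta$ are bounded, so (18) gives $\dot W\le-W/c$. Moreover, $\dot\rho\ge1-x^2/2-\beta\rho$ and $\int_t^\infty x^2\le W(t)$. Hence $\rho\ge1/c$ after a further bounded time. Then $x^2+\nu^2\le cW$, which proves part 2.

*Part 3.* Let $\omega$ be large, so that $\varphi(0)=\rho(0)^2/2+O(1/\omega)$. Let $t_b$ be the first time at which $\varphi=32/\omega^2$. By Lemma 6, $\nu\ge\omega/2$ on $[0,t_b]$. It remains to bound $t_b$ from below.

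Solving $\varphi=\rho^2/2-\rho\sin x/\nu$ for $\rho$ shows that, whenever $\nu,\varphi>0$,

$$|\rho-\sqrt{2\varphi}|\le2/\nu.\tag{19}$$

On $[0,t_b]$, the ratio $\mu=\rho^2/(2\varphi)$ thus lies in $[1/4,9/4]$ and equals $1+O(1/(\omega\sqrt\varphi))$. By (15),

$$-\dot\varphi/\varphi=\beta-r+(\beta+r/2)\mu+r/(2\mu).$$

The right side is at least $\beta/2$, and it equals $2\beta$ for $\mu=1$. Hence

$$|\dot\varphi/\varphi+2\beta|\le c|\dot\varphi|/(\omega\varphi^{3/2}).$$

Since $\varphi$ is decreasing, the integral of the right side over $[0,t_b]$ is bounded. With $\Theta=\exp\int_0^t\beta$, we get $1/c_4\le\rho\Theta\le c_4$ for a constant $c_4$. Now (14) gives

$$\frac d{dt}\bigl(r^2\Theta+c_4\sigma\bigr)=c_4b+(\rho\Theta-c_4)(2ru+ar^2)\le c_4b .$$

It follows that

$$\frac d{dt}\sqrt\Theta=\Bigl(r+\frac{a\rho}2\Bigr)\sqrt\Theta\le c\sqrt{1+t},$$

and so $\Theta\le c(1+t)^3$. At $t_b$ we have $\rho\le12/\omega$, and hence $\Theta\ge\omega/c$. Thus $t_b\ge\omega^{1/3}/c$. ∎

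## 5 Limitations

All results concern the continuous-time filter with decay rate zero.

In Theorem 1, the threshold $\Lambda$ depends on the set of initial data. Assumption (A2) excludes motions with unbounded velocity. For optical flow, the theorem covers $\mathcal U$ only, since the reprojection error can have spurious minima elsewhere.

Theorem 2 needs a fixed axis, $m=2$ and exact pose observations. We do not prove almost global convergence for general three-dimensional motion with a fixed prior and fixed weights.

## 6 Conclusion & Future Work

Under (A1)–(A3) and a sufficiently weak prior, the filter of [1] recovers from large initial errors for every kinematic order. In the fixed-axis setting, its second-derivative term reduces the acquisition time from at least order $\omega^2$ to order $|\omega|^{1/3}$. It also keeps the angular velocity error bounded under every bounded acceleration.

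A natural next step is to find a counterpart of $F$ for a moving axis or for $m\ge3$.

## Appendix A. Proofs for Section 3

**Proof of Lemma 1.** Taylor's formula gives $h(E,t)-y=dh\,\xi-\epsilon+O(d^2)$. Consequently,

$$H=dh^\top Q\,dh+O(d+|\epsilon|),\qquad g=dh^\top Q\,dh\,\xi+O(d^2+|\epsilon|).$$

Now (7) follows from (A1) and Young's inequality.

Let $\Pi$ be parallel transport along the short geodesic from $E_*$ to $E$. The standard expansion of Jacobi fields gives

$$D_t\xi=(1+O(d^2))\dot E-(\Pi+O(d^2))\dot E_*,\tag{20}$$

with uniform constants by homogeneity. Insert $\dot E=v_1-w_E$ and $\dot E_*=v_1-\eta_1+\delta_E$.

The left-invariant field $Y$ with value $v_1$ satisfies $Y(E)-\Pi Y(E_*)=\nabla_\xi Y+O(d^2|v_1|)$. Also, $\Pi=1+O(d)$ in the left trivialization. Since the pose component of $Ae$ is $\nabla_\xi Y+\eta_1$, this proves (8) for that component. The other components obey linear equations. ∎

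**Proof of Lemma 2.** Here $g$ and $H$ refer to $\ell_0$. In (4), the blocks $\hat K_{Ev}$ and $\hat K_{vv}$ are parallel. With the Schur complement $X=\hat K_{EE}-\hat K_{Ev}\hat K_{vv}^{-1}\hat K_{vE}$, the equations become

$$E'=-X^{-1}g,\qquad D_\tau X=H,\qquad v'=-\hat K_{vv}^{-1}\hat K_{vE}E'.\tag{21}$$

The cost $\ell_0$ decreases. Hence $E$ stays in a compact subset of $\mathcal U$, and $|X|\le c(1+\tau)$. A solution can therefore end only if $\log\det X$ becomes unbounded.

*Almost every pair is regular.* The flow of $(E,X)$ preserves the measure $\det X\,d\mathrm{vol}(E)\,dX$. To see this, use normal coordinates centered at $E$. At the center, the $E$-equation contributes $-\operatorname{tr}(X^{-1}H)$ to the divergence, the $X$-equation contributes zero, and the density contributes $\operatorname{tr}(X^{-1}H)$.

Up to a fixed time $T$, solutions from a compact set of initial values stay in a region $\mathcal B$ on which $E$ ranges over a compact set and $|X|$ is bounded. Integrate the total variation of $\log\det X$ up to time $T$, or up to the end of the solution, over these initial values. By invariance of the measure, the result is at most

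$$T\int_{\mathcal B}|\operatorname{tr}(X^{-1}H)|\det X\,d\mathrm{vol}\,dX .$$

This is finite, because $X^{-1}\det X$ is polynomial in $X$. Thus almost every $(E_0,X_0)$ gives a global solution. The map $(G_0,P_0)\mapsto(E_0,X_0)$ is a submersion, so almost every pair is regular.

*Asymptotics.* Along a global solution, $\ell_0'\le-|g|^2/(c(1+\tau))$. Hence $\int_0^\infty|g|^2/(1+\tau)\,d\tau<\infty$, and the time average of $|g|^2$ tends to zero.

Suppose that $\ell_0$ decreases to $l>0$. By (A3) and compactness,

$$\operatorname{tr}_RH\le-1/c+c\bigl(|g|^2+|\ell_0-l|\bigr)$$

along the solution. The rotational directions form a parallel distribution, so $(\operatorname{tr}_RX)'=\operatorname{tr}_RH$. Then $\operatorname{tr}_RX\to-\infty$, which contradicts $X>0$.

Thus $\ell_0\to0$. By (A3), the only zero of $\ell_0$ in $\mathcal U$ is $E_*(0)$, so $E\to E_*(0)$. By (7), $X\ge\tau/c$ for large $\tau$.

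Near $E_*(0)$ we have $|g|^2\ge\ell_0/c$, so $\ell_0$ decays at least like a negative power of $\tau$. Hence $|E'|\le c|g|/\tau$ is integrable, and $v$ is bounded by (21). Finally, (7) and (20) give, for large $\tau$,

$$\langle X\xi,\xi\rangle'=\langle H\xi,\xi\rangle-2\langle g,\xi\rangle+O(d^4)\le0 .$$

So $\tau d^2$ is bounded. The stated bounds follow, since $\hat K_{Ev}$ and $\hat K_{vv}$ are parallel. ∎

**Proof of Lemma 3.** We construct a subsolution. The pair $(C,J)$ is observable, so there are matrices $L$ and $N>0$ with

$$N(J-LC)+(J-LC)^\top N=-\mathbb 1 .$$

For a constant $M\ge1$ and an arbitrary tangent vector $e=(\xi,\eta)$, put $\tilde\eta_i=(s/M)^i\eta_i$, $\zeta=\tilde\eta-L\xi$ and $p=k^2/s$. Define

$$\langle Ue,e\rangle=k|\xi|^2+p\langle N\zeta,\zeta\rangle+\vartheta\exp(-3t)|\eta|^2 .$$

We have $p\le k$ always, and $\vartheta\le k^2$ for $t\ge1$. Hence $\mathcal D/c\le U\le c\mathcal D$ once $M$ is fixed.

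The form $D_tU+UA+A^\top U$ is the derivative of $\langle Ue,e\rangle$ along $D_te=Ae$. In the left trivialization, this equation reads

$$\dot\xi=\Omega\xi+\eta_1,\qquad\dot\eta=J\eta,\qquad|\Omega|\le c(|v_1|+|w_E|)\le c/k .$$

With $\Gamma=\operatorname{diag}(i\,\mathbb 1_6)_{i=1}^{m-1}$, it gives

$$\dot\zeta=s^{-1}\bigl(M(J-LC)+\dot s\,\Gamma\bigr)\zeta+O(M|\xi|/k).$$

Moreover, $0\le\dot k,\dot s\le1$ and $|\dot p|\le p/s=(k/s)^2$. Fix $M\ge2+|N|+2|N\Gamma|$. Young's inequality yields

$$\langle(D_tU+UA+A^\top U)e,e\rangle\le c|\xi|^2-(k/s)^2|\zeta|^2-\vartheta\exp(-3t)|\eta|^2 .$$

Since $qk^2\le1$ and $q\vartheta\le1$, we also have

$$q|Ue|^2\le c\bigl(|\xi|^2+(k/s)^2|\zeta|^2+\vartheta\exp(-3t)|\eta|^2\bigr).$$

For a small constant $\lambda_1$, the operator $\underline K=\lambda_1U$ is therefore a subsolution of the Riccati equation in (3), and $\underline K(t_1)\le K(t_1)$. The difference $Y=K-\underline K$ satisfies

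$$D_tY\ge-Y\tilde A-\tilde A^\top Y,\qquad\tilde A=A+\tfrac q2B(K+\underline K).$$

Variation of constants gives $Y\ge0$, which proves the lemma. ∎

## Appendix B. Proofs for Section 4

**Proof of Lemma 4.** The hypothesis on $P(0)$ means that $r(0)\ge0$ and $u(0)>0$. The signs and the bound on $u$ follow from (14). The matrix

$$P^{-1}=\begin{pmatrix}\rho+r^2/\sigma&-r/\sigma\\-r/\sigma&1/\sigma\end{pmatrix}$$

extends continuously across poles. Its largest eigenvalue $\lambda$ has upper derivative at most $1+2\lambda-\min(a,b)\lambda^2$, so it is bounded. Thus $\rho\le c$ and $r^2\le c(u+ar)$, which gives (17).

*Continuation.* Suppose that $\nu$ is bounded on $[0,T)$. Then $z,r,u$ have limits at $T$. If $z(T)\ne0$, the equation is regular there.

If $z(T)=0$, then $z=t-T+O((t-T)^2)$. From $(\operatorname{Im}z)^{\cdot}=\nu\operatorname{Re}z-\beta\operatorname{Im}z$ we get, near $T$,

$$|\operatorname{Im}z|\le c\rho^2\sup|\nu|,\qquad|\dot\nu|\le c\sup|\nu|+\Delta,\tag{22}$$

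where the supremum is taken between $t$ and $T$. So $\nu$ also has a limit.

Restart at $T$ with the same $\nu,r,u$ and with $z=\varepsilon>0$. On a short interval independent of $\varepsilon$, $\rho$ is comparable to $\varepsilon+t-T$, and (22) holds uniformly. As $\varepsilon\to0$, the Arzelà–Ascoli theorem provides a continuation. Estimate (22) holds on both sides of any pole. In particular, for $\delta=0$ the identity $\nu\equiv0$ persists across a pole.

*The null set.* On a bounded region with $z\neq0$, the vector field (14) has bounded divergence, because $\dot\nu$ does not depend on $\nu$. The velocity $\dot z$ is also bounded there.

Consider the solutions that start with $\rho\ge\varepsilon_0$, stay in this region and reach a first pole before a fixed time. For $\varepsilon<\varepsilon_0$, each spends time at least $\varepsilon/c$ in $\{\rho\le\varepsilon\}$ before the pole. This set has volume $O(\varepsilon^2)$ within the region. By Liouville's formula, the initial values have measure $O(\varepsilon)$, hence measure zero. A countable union completes the proof. ∎

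**Proof of Lemma 5.** (a) Let $t_0$ be the left endpoint of $I$, and put $p=\exp\int_{t_0}^tr$. Then $1\le p\le e$, $\dot p\ge0$ and $\ddot p=\rho up$. Taylor's formula shows that $\int\rho u\le6/L$ over the first two thirds of $I$.

Since $(p^2u)^{\cdot}=p^2(b-a\rho u)$, on the middle third we have

$$u\ge e^{-2}bL/3-6a/L\ge L/c$$

for large $L$. This proves (a).

(b) Let $I'$ be an interval of length $l$ with $\int_{I'}\beta\le3$ and $|\nu|\le2V$. With $\Theta=\exp\int\beta$ we have $(\Theta z)^{\cdot}=\Theta+i\nu\Theta z$. Multiply by the tent function of height one on $I'$ and integrate by parts. This gives

$$l/2\le e^3(2/l+2V)\int_{I'}\rho.\tag{23}$$

If $\int_Ir\le1$ and $L$ is large, then (a) allows us to apply (23) to the middle third. We obtain $L^3\le cV$. A general interval splits into at most $1+\int_Ir$ intervals with $\int r\le1$.

(c) By (b), $\int_{t'}^tr\ge(t-t')/(cV^{1/3})-1$. Together with $\dot u\le b-2ru$, this gives the bound on $u$. It also shows that every interval of length $2cV^{1/3}$ contains a point with $r\ge1/(2cV^{1/3})$. The bound on $r$ follows from $(1/r)^{\cdot}\le1$.

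(d) Divide $I$ into consecutive intervals $I_j$ of length $1/V$ and a remainder. By (23) and the Cauchy–Schwarz inequality, $\int_{I_j}\rho^2\ge1/(cV^3)$.

Since $r\le V/2$ and $(1/r)^{\cdot}\le1$, we have $\min_{I_{j+1}}r\ge\frac12\max_{I_j}r$. Hence

$$\int_{I_{j+1}}r\rho^2\ge\frac1{cV^2}\int_{I_j}r .$$

Sum over $j$. The last full interval and the remainder contribute at most $1$ to $\int_Ir$. ∎

**Proof of Lemma 6.** By (15), $\dot F\le-(\beta-r/2)F-r\nu\rho^2$. Once $F\le0$, it remains so, and then $\dot\nu\le-r\nu/4$. It remains to study the initial part on which $F>0$.

*Duration.* We have $\varphi\le c$. While $\varphi\ge32/V^2$, (19) gives $\rho\ge\sqrt{\varphi/2}$. By (16), $\int r\le1$ during a fall of $\varphi$ from $\varphi_1$ to $e^{-1/2}\varphi_1$. By Lemma 5(a), such a fall takes time at most $c\varphi_1^{-1/6}$. These times sum to at most $cV^{1/3}$.

Afterwards, (16) gives $\int r\rho^2\le32/V^2$. By (17), $\beta\le cV^{1/6}\le V$. Lemma 5(d) gives $\int r\le c$, and Lemma 5(b) bounds the remaining time by $cV^{1/3}$.

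*Change of $\nu$.* Put $Z=1+i\nu z$. Then

$$|Z|^2=1+2\nu F>1,\qquad\dot Z=i\nu Z+(\dot\nu/\nu-\beta)(Z-1).$$

Since $i\nu z=Z(1-1/Z)$, we can write $x=\arg Z+\psi-\pi/2$, where $\psi=\operatorname{Arg}(1-1/Z)$ lies in $(-\pi/2,\pi/2)$. By (15), $\dot\nu/\nu\ge-r$. Therefore

$$|(\arg Z)^{\cdot}-\nu|\le|\dot\nu|/\nu+\beta\le\dot\nu/\nu+2\beta .$$

Now integrate

$$\dot\nu=r(\dot x-\nu)-\delta=r\dot\psi+r\bigl((\arg Z)^{\cdot}-\nu\bigr)-\delta,$$

treating the first term by parts. By (17), $\beta\le cV^{1/6}$ and $|\dot r|\le cV^{1/3}$. The duration is at most $cV^{1/3}$, and $\log\nu$ changes by at most $\log4$. Hence $\nu$ changes by at most

$$cV^{2/3}+c\Delta V^{1/3}.$$

This is at most $V/10$ if $c_3$ is large. ∎

**Proof of Lemma 7.** Up to symmetry, there are two regimes.

*Regime A* starts with $\nu>0$ and $F\le0$. By (15), $F<0$ afterwards as long as $\nu\ge0$. Hence $\operatorname{Im}z\ge-F>0$ and $x\in(0,\pi)$. The regime can end only with $\nu=0$ and $F<0$.

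*Regime B* starts with $\nu=0$ and $F>0$, so that $x\in(-\pi,0)$. It lasts while $F>0$. During this time $\nu>0$ by (15), and $\dot x=\nu/2+F/\rho^2>0$. We claim that $x<\pi/2$ throughout.

The quantity $Y=r(x+\pi)-\nu$ starts nonnegative and satisfies

$$\dot Y=\rho u(x+\pi)-rY .$$

Hence $\nu\le r(x+\pi)$. On $(-\pi,\pi/2]$ we have $(x+\pi)\max(\cos x,0)-\sin x\le\pi$. Therefore, as long as $x\le\pi/2$,

$$(\nu\rho)^{\cdot}=\nu\cos x-r\sin x-\beta\nu\rho\le r(\pi-2\nu\rho).$$

It follows that $\nu\rho\le\pi/2<2$. At $x=\pi/2$ this would give $F=\rho(\nu\rho/2-1)<0$, which proves the claim. If regime B ends, it ends in regime A.

Suppose now that $t^*$ is the first time after $t_c$ with $z\in(-\infty,0]$. On $(t_c,t^*)$, the pair $(\nu,F)$ is a nonzero solution of the linear system (15), and the zeros of $\nu$ are simple. So the solution passes cyclically through A, the mirror image of B, the mirror image of A, and B, with finitely many changes on compact subintervals.

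Since $\dot z=1$ at a pole, we have $|x|\to\pi$ as $t\uparrow t^*$, whether or not $z(t^*)=0$. By symmetry, let $x\to\pi$. Near $t^*$ this excludes B and the mirror image of A. It also excludes the mirror image of B, in which $x$ decreases. So the solution is in regime A up to $t^*$. But then $\operatorname{Im}z(t^*)\ge-F(t^*)>0$, a contradiction. ∎
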